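# The Geometry of Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss function and a hypothesis class together determine one convex set, whose concave support function is the constrained Bayes risk. We show that this anti-norm governs how fast the problem can be learned through one explicit quantity, its largest Jensen gap under resampling. The gap is the expected amount by which the minimal training error undercuts the minimal risk. For every loss (bounded or not) and every class on $n$ outcomes, the minimax excess risk from $T$ observations agrees with this gap, up to factors of order $\log^2(nT)$ in the sample size and in the risk. No power of the accuracy is lost. The result therefore covers slow, fast and nonparametric rates, including problems on which uniform convergence and empirical risk minimisation fail. Some dependence on $n$ is unavoidable. We also show that every rate is attainable under pure differential privacy at logarithmic cost, and that $M$-sums and dual $M$-sums of bounded losses preserve rates.

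**Keywords:** superprediction sets, anti-norms, constrained Bayes risk, minimax rates, fast rates, general learning setting, differential privacy, $M$-sums.

## 1. Introduction

The amount of data a learning problem needs depends jointly on the loss $\ell$ and the hypothesis class $\mathcal F$. The same class may be learnable at rate $1/T$ under one loss and only at rate $1/\sqrt T$ under another. The usual theory treats the two separately, with a curvature condition for $\ell$ and a complexity measure for $\mathcal F$. This gives upper bounds, and matching lower bounds for particular families of problems. It does not identify the rate of an arbitrary pair $(\ell,\mathcal F)$.

Williamson and Cranko (2023) identify a loss with its superprediction set, and its Bayes risk with an anti-norm. They close by asking for an account, in this geometry, of how the loss and the class together govern the speed of convergence. We give one for distribution-free learning. It uses three objects:

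1. the *superprediction set* $S$ generated by the loss vectors of the hypotheses in $\mathcal F$;
2. its *anti-norm* $\rho(p)$, the least risk attainable in $\mathcal F$ under the distribution $p$;
3. the *optimism* $G_k=\sup_p\{\rho(p)-\mathbb E\rho(\hat p_k)\}$, where $\hat p_k$ is the empirical distribution of $k$ draws from $p$.

Let $\mathcal E_T$ be the minimax excess risk from $T$ observations, for learners that may randomise over $\mathcal F$. Our main result is that for every loss and every class on $n$ outcomes,

$$
\frac{G_T}{11\log T}\;\le\;\mathcal E_T\;\le\;C\log^2(nT)\;G_{\lfloor T/(C\log^2(nT))\rfloor},
$$

where $C$ is an absolute constant. The sample space enters only through $\log n$, the length of a description of one observation. Thus $n$ may be far larger than $T$.

Section 2 fixes the setting. Section 3 states the main theorem and proves the lower bound. Section 4 proves the upper bound and shows that it cannot be free of $n$. Section 5 treats private learning, Section 6 bounds the rates of combined losses, and Section 7 concludes.

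### 1.1 Context, Scope and Significance

For binary classification, and for regression with standard bounded losses, learnability is characterised by uniform convergence (Vapnik, 1998; Alon et al., 1997). For general losses this fails, and empirical risk minimisation can be far from optimal (Shalev-Shwartz et al., 2010; Feldman, 2016).

The closest earlier work is that of Shalev-Shwartz et al. (2010). They characterise learnability of bounded losses by the existence of a stable approximate empirical minimiser. Along the way they show that learnability forces the minimal training error to converge, at a polynomial cost in sample size. Our lower bound reduces that cost to a logarithm. Our upper bound is a converse to their implication, and it replaces a condition on algorithms by a number computed from $S$.

Fast rates have general sufficient conditions, among them the variance inequality (Audibert, 2009) and stochastic mixability and the central condition (van Erven et al., 2015). These are used together with a complexity measure; see also Grünwald and Mehta (2019). For squared loss, two-sided results are given by Liang et al. (2015) and Rakhlin et al. (2017). We assume no curvature, entropy bound or boundedness.

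The quantity $\rho(p)-\mathbb E\rho(\hat p_k)$ is not new. It is the bias of sample average approximation (Mak et al., 1999) and the mean excess empirical risk (Boucheron and Massart, 2011). Abernethy et al. (2009) interpret it as the Jensen gap of a support function, and use it to bound online regret from below. For Boolean classes, Vadhan (2017) and Kothari and Livni (2018) reduce learning to tests of the optimal value. Natarajan's (1989) multiclass bound has a logarithmic dependence on the alphabet similar to ours. To our knowledge, optimism has not previously been shown to determine rates for general losses. We credit the techniques we borrow where they are used.

The results are information-theoretic, and make no claim of computational efficiency. They concern the worst case over all distributions. The learner's output is a mixture of hypotheses from $\mathcal F$. For a convex loss and a convex class, a single hypothesis does at least as well as a mixture.

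## 2. Preliminaries

### 2.1 Basic Notation

Fix $n\ge2$. Let $\Delta$ be the closed probability simplex in $\mathbb R^n$, with vertices $e_z$ for $z\in[n]$, and let $\mathbf 1$ be the all ones vector. Inequalities, products, absolute values and positive parts of vectors are taken coordinatewise.

We write $\mathrm{TV}$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ for total variation, relative entropy and mutual information. The Bregman divergence of a differentiable convex $\phi\colon\mathbb R\to\mathbb R$ is $d_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change from line to line.

### 2.2 Learning Problems as Sets

An outcome $z\in[n]$ is a whole observation, such as an instance together with its label. Each hypothesis $f$ has a loss vector $\ell_f\in\mathbb R^n_{\ge0}$, and these vectors need not be uniformly bounded. Put

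$$S=\operatorname{cl}\big(\operatorname{co}\{\ell_f: f\in\mathcal F\}+\mathbb R^n_{\ge0}\big).$$

In general, a *superprediction set* is a nonempty closed convex $S\subseteq\mathbb R^n_{\ge0}$ with $S+\mathbb R^n_{\ge0}=S$. Its *anti-norm* is

$$\rho(p)=\inf_{a\in S}\langle a,p\rangle,\qquad p\in\mathbb R^n_{\ge0}.$$

This function is concave and 1-homogeneous, and it is continuous on $\Delta$ (Rockafellar, 1970, Theorem 10.2). A vector $a$ lies in $S$ exactly when $\langle a,p\rangle\ge\rho(p)$ for all $p\in\Delta$.

A *learner* is a map $\hat a\colon[n]^T\to S$, applied to $T$ independent draws from $p$. The *minimax excess risk* is

$$\mathcal E_T=\inf_{\hat a}\sup_{p\in\Delta}\big\{\mathbb E\langle\hat a,p\rangle-\rho(p)\big\}.$$

It is nonincreasing in $T$.

**Lemma 1.**

1. *Let $P$ be a finitely valued random element of $\Delta$. Let $Y$ be a random variable that includes $T$ draws which, given $P$, are independent with law $P$. Then $\mathbb E\rho(\mathbb E[P\mid Y])-\mathbb E\rho(P)\le\mathcal E_T$.*
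2. *Suppose that for every finitely supported prior on $\Delta$, some learner has average excess risk at most $\eta$. Then $\mathcal E_T\le\eta$.*

**Proof.** Any learner applied to the draws has $\mathbb E\langle\hat a,P\rangle=\mathbb E\langle\hat a,\mathbb E[P\mid Y]\rangle\ge\mathbb E\rho(\mathbb E[P\mid Y])$. This gives claim 1.

The average excess risk is affine in $\hat a$. It is also linear in the vector formed by the prior's moments of degree $T+1$ and its mean of $\rho$. By Carathéodory's theorem, the vectors arising from finitely supported priors form a compact convex set. Sion's (1958) minimax theorem gives claim 2. ∎

## 3. The Optimism of a Loss

For $k\ge1$ the *optimism* of $S$ is

$$G_k=\sup_{p\in\Delta}\big\{\rho(p)-\mathbb E\rho(\hat p_k)\big\}.$$

Geometrically, it measures the defect in the reverse triangle inequality for $\rho$ on a sum of independent random vertices. Analytically, it is the uniform distance between $\rho$ and its Bernstein polynomial of degree $k$.

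Translating $S$ changes neither $G_k$ nor $\mathcal E_T$, and both scale with $S$. Subtracting the vector $(\rho(e_z))_z$ keeps $S$ in the orthant and makes $\rho$ vanish at the vertices. Then $G_1=\max_\Delta\rho$. Hence $G_1\mathbf 1\in S$, and so $\mathcal E_T\le G_1$. If $G_1=0$, the constant learner $0$ is optimal and there is nothing to prove. Otherwise we may scale so that $G_1=1$, and we then call $S$ *normalised*.

### 3.1 The Main Theorem

**Theorem 2.** *There is an absolute constant $C$ such that every superprediction set $S\subseteq\mathbb R^n_{\ge0}$ and every $T\ge2$ satisfy*

1. $G_T\le11\log T\cdot\mathcal E_T$;
2. *$\mathcal E_T\le C\log^2(nT)\,G_k$ for every integer $k$ with $1\le k\le T/(C\log^2(nT))$.*

**Corollary 3.** *Let $0<\gamma\le1$ and $d>0$.*

1. *If $\mathcal E_T\le dT^{-\gamma}$ for all $T$, then $G_k\le Cd\,k^{-\gamma}\log(2k)$ for all $k$.*
2. *If $G_k\le dk^{-\gamma}$ for all $k\le T$, then $\mathcal E_T\le Cd\,T^{-\gamma}\log^4(nT)$.*

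**Proof.** Claim 1 is Theorem 2(1), together with $G_1\le4G_2$ from Lemma 5 below. For claim 2, take the largest $k$ allowed in Theorem 2(2). If there is none, use $\mathcal E_T\le G_1$. ∎

The case $\gamma=1$ is a necessary and sufficient condition for fast rates, up to logarithms.

**Remark 4 (Continuous sample spaces).** Suppose a bounded loss is defined on a space that can be cut into $n$ cells, on each of which every $\ell_f$ varies by at most $\eta$. Rounding each observation to a representative of its cell changes every risk and every training error by at most $\eta$. It therefore changes $G_k$ and $\mathcal E_T$ by at most $2\eta$. For losses uniformly Lipschitz in $z\in[0,1]^d$, one may take $\eta=T^{-2}$ and $\log n=O(d\log T)$.

### 3.2 Elementary Properties

The next lemma lets us dispense with boundedness.

**Lemma 5.** *Let $S$ be normalised, $k\ge1$ and $p,q\in\Delta$. Then*

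1. $G_{k+1}\le G_k$;
2. $G_k\ge k^{-2}$;
3. $\rho(q)\le\rho(p)+G_k+k\,\mathrm{TV}(p,q)$;
4. *some $a\in S$ satisfies $a\le(4nk/G_k)\mathbf 1$ and $\langle a,p\rangle\le\rho(p)+2G_k$.*

**Proof.** Claim 1 follows from concavity, since $\hat p_{k+1}$ is the average of its leave-one-out empirical distributions.

For claim 2 assume $k\ge2$. Let $p^0=p$, and let $p^{t+1}$ be the empirical distribution of $k$ draws from $p^t$. Each step multiplies the mean of $1-\|p^t\|_2^2$ by $1-1/k$. For $t\ge1$, this quantity is at least $1/k$ unless $p^t$ is a vertex. Thus $\Pr(p^t\text{ is not a vertex})\le k(1-1/k)^t$ for all $t\ge0$, and these bounds sum to $k^2$. A step from a non-vertex lowers the expected value of $\rho$ by at most $G_k$, and $\rho$ vanishes at the vertices. Hence $\rho(p)\le k^2G_k$. Now maximise over $p$.

For claim 3, couple the samples so that $\Pr(\hat p_k\ne\hat q_k)\le k\,\mathrm{TV}(p,q)$. Since $0\le\rho\le1$ on $\Delta$,

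$$\rho(q)\le\mathbb E\rho(\hat q_k)+G_k\le\mathbb E\rho(\hat p_k)+k\,\mathrm{TV}(p,q)+G_k.$$

Concavity gives $\mathbb E\rho(\hat p_k)\le\rho(p)$.

For claim 4, let $\beta=G_k/(4k)$ and $q=(1-\beta)p+\beta\mathbf 1/n$. Since $q$ has full support, some $a\in S$ attains $\rho(q)\le1$. It satisfies $a_z\le n/\beta$ for all $z$. By claim 3,

$$\langle a,p\rangle\le\frac{\rho(q)}{1-\beta}\le\rho(p)+G_k+(k+2)\beta\le\rho(p)+2G_k.\qquad∎$$

### 3.3 The Lower Bound

**Proof of Theorem 2(1).** Fix $p$ and draw $X_1,\dots,X_T$ independently from it. For $0\le j\le T$ put

$$Q_j=\frac1T\Big(\sum_{i\le j}e_{X_i}+(T-j)p\Big),\qquad v_j=\rho(p)-\mathbb E\rho(Q_j).$$

Then $v_0=0$, and we must bound $v_T$.

To sample from $Q_j$, choose an index $i\in[T]$ uniformly. Return $X_i$ if $i\le j$, and a fresh draw from $p$ otherwise. Do this $T$ times, and let $Y$ record the indices and the draws. Let $j'$ be the number of distinct indices in $[j]$ that were chosen. Given $j'$, the posterior mean $\mathbb E[Q_j\mid Y]$ is distributed as $Q_{j'}$. Lemma 1 therefore gives

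$$v_j-\mathbb Ev_{j'}\le\mathcal E_T.$$

Moreover $\mathbb Ej'=j\big(1-(1-1/T)^T\big)\le3j/4$.

Run the Markov chain $j\mapsto j'$ from $T$ until it is absorbed at $0$, and sum the inequalities. This gives

$$v_T\le\mathcal E_T\sum_{t\ge0}\min\{1,T(3/4)^t\}\le(\log_{4/3}T+5)\,\mathcal E_T\le11\log T\cdot\mathcal E_T.\qquad∎$$

### 3.4 Optimism of Penalised Problems

The optimism of $S$ also controls that of a large family of convex programs over $S$.

**Lemma 6.** *Let $v_1,\dots,v_m$ be independent copies of a finitely valued random vector $v\ge0$ with $\|v\|_1\le\kappa$ and mean $\bar v$. Let $K\sim\mathrm{Bin}(m,\|\bar v\|_1/\kappa)$, and read $0\cdot G_0$ as $0$. Then*

$$\rho(\bar v)-\mathbb E\rho\Big(\frac1m\sum_iv_i\Big)\le\frac\kappa m\,\mathbb E[KG_K].$$

**Proof.** Assume $\bar v\ne0$. Independently for each $i$, draw $Y_i\in\{0,e_1,\dots,e_n\}$ with $\mathbb E[Y_i\mid v_i]=v_i/\kappa$. The number $K$ of nonzero $Y_i$ has the stated law. Given $K$, these terms are independent draws from $q=\bar v/\|\bar v\|_1$. By Jensen's inequality and homogeneity,

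$$\mathbb E\rho\Big(\frac1m\sum_iv_i\Big)\ge\frac\kappa m\mathbb E\rho\Big(\sum_iY_i\Big)\ge\frac\kappa m\mathbb E\big[K(\rho(q)-G_K)\big]=\rho(\bar v)-\frac\kappa m\mathbb E[KG_K].\qquad∎$$

**Lemma 7.** *Let $S$ be normalised and $m=40k$. Let $\omega,\omega_1,\dots,\omega_m$ be independent, identically distributed and finitely valued. Suppose each $f(\cdot,\omega)\colon\mathbb R^n\to\mathbb R$ is convex, and each of its subgradients $v$ satisfies $v\ge0$ and $1\le\|v\|_1\le5$. If $\mathbb Ef(\cdot,\omega)$ attains its minimum on $S$, then*

$$\mathbb E\inf_{a\in S}\frac1m\sum_if(a,\omega_i)\;\ge\;\min_{a\in S}\mathbb Ef(a,\omega)-6G_k.$$

**Proof.** Let $a^*$ be a minimiser. There are subgradients $v(\omega)\in\partial f(a^*,\omega)$ whose mean $\bar v$ satisfies $\langle a^*,\bar v\rangle=\rho(\bar v)$ (Rockafellar, 1970, Theorems 23.8 and 27.4). Put $\hat v=\frac1m\sum_iv(\omega_i)$. For every $a\in S$,

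$$\frac1m\sum_if(a,\omega_i)\ge\frac1m\sum_if(a^*,\omega_i)+\rho(\hat v)-\langle a^*,\hat v\rangle.$$

On taking expectations, it remains to show $\rho(\bar v)-\mathbb E\rho(\hat v)\le6G_k$.

Apply Lemma 6 with $\kappa=5$. Here $\mathbb EK\ge8k$, so Chernoff's bound gives $\Pr(K<k)\le e^{-3k}$. By Lemma 5,

$$\mathbb E[KG_K]\le mG_k+ke^{-3k}\le(m+k^3e^{-3k})G_k\le(m+1)G_k.$$

Finally $5(m+1)/m\le6$. ∎

## 4. Learning at the Rate of the Optimism

Optimism concerns the *value* of empirical minimisation. It is compatible with the empirical *minimiser* being useless, and this is the difficulty in the upper bound.

We use the following observation. Suppose part of a penalty can be deleted without moving the empirical minimiser. Then, on average, that part costs the population minimiser no more than the optimism. It can therefore be doubled cheaply, and logarithmically many doublings make a negligible penalty decisive.

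We apply this twice. The first stage finds a target vector $c$, possibly outside $S$, that is close in $L_1(p)$ to a nearly optimal point of $S$. The second stage finds a point of $S$ that is, on average, not much above $c$.

In §§4.1–4.5, $S$ is normalised and $k$ is fixed. Put

$$g=G_k,\qquad m=40k,\qquad B=4nk/g,\qquad R=B^2/g,\qquad U=2R,$$

$$L=\lceil\log_2(32n^3k^{10})\rceil,\qquad J=384L^2.$$

Since $k^{-2}\le g\le1$, we have $R\ge B$ and

$$nU2^{-L}\le g.\tag{1}$$

Every objective below is continuous and has bounded sublevel sets on $S$, so its minimum is attained.

### 4.1 Finding a Target

This stage combines recursive regularisation (Allen-Zhu, 2018) with the transductive device of adding the test point to the sample (Vovk et al., 2005). Let $\Lambda(a)=\max_z(a_z-B)_+$.

**Proposition 8.** *From $Lm$ observations one can compute $c\in[-R,R]^n$ such that, for every $p\in\Delta$,*

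$$\mathbb E\min_{a\in S}\big\{2\langle a,p\rangle+\langle|a-c|,p\rangle+\Lambda(a)\big\}\le2\rho(p)+(6L+5)g.$$

**Proof.** Let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-1,1]$. We maintain $c\in\mathbb R^n$, $r>0$ and convex functions $\phi_z$ satisfying

$$\phi_z(x)\ge2x,\qquad\phi_z'(x)=2+\operatorname{clip}\big((x-c_z)/r\big).\tag{2}$$

Write $F(a;p)=\sum_zp_z\phi_z(a_z)+\Lambda(a)$. Initially $c=0$, $r=R$ and $\phi_z(0)=0$, so that $\phi_z(x)\le2x+g/2$ on $[0,B]$. Lemma 5(4) then gives $\min_SF(\cdot\,;p)\le2\rho(p)+9g/2$.

*The update.* Fix a minimiser $\hat a(q)$ of $F(\cdot\,;q)$ on $S$ for each $q\in\Delta$. Draw fresh observations $Z_1,\dots,Z_{m-1}$. For each $z$ put

$$\tau_z=\hat a\Big(\frac{e_{Z_1}+\dots+e_{Z_{m-1}}+e_z}{m}\Big)_z,\qquad y_z=\phi_z'(\tau_z)-2.$$

Set $c_z^+=c_z+ry_z/2$ and $r^+=r/2$. Define $\phi_z^+$ by the derivative in (2) with these new parameters, and by $\phi_z^+(\tau_z)=\phi_z(\tau_z)$. Since $|y_z|\le1$,

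$$(\phi_z^+)'(x)-2=\operatorname{clip}\big(2(\phi_z'(x)-2)-y_z\big).$$

Thus $(\phi^+_z)'(x)$ lies between $\phi_z'(x)$ and $2\phi_z'(x)-\phi_z'(\tau_z)$. Integrating from $\tau_z$ gives

$$0\le\phi_z^+(x)-\phi_z(x)\le d_{\phi_z}(x,\tau_z).\tag{3}$$

In particular, (2) is preserved.

*Its cost.* Condition on the earlier rounds, and let $a^*=\hat a(p)$. Let $Z_m$ be one more draw from $p$, let $\hat p$ be the empirical distribution of $Z_1,\dots,Z_m$, and write $\hat a=\hat a(\hat p)$. Then $\tau_{Z_m}=\hat a_{Z_m}$, so by exchangeability

$$\mathbb E\sum_zp_z\,d_{\phi_z}(a_z^*,\tau_z)=\mathbb E\sum_z\hat p_z\,d_{\phi_z}(a^*_z,\hat a_z).$$

First-order optimality of $\hat a$ gives

$$\sum_z\hat p_z\phi_z'(\hat a_z)(a^*_z-\hat a_z)+\Lambda(a^*)-\Lambda(\hat a)\ge0.$$

Hence $\sum_z\hat p_z\,d_{\phi_z}(a^*_z,\hat a_z)\le F(a^*;\hat p)-F(\hat a;\hat p)$. By Lemma 7 with $f(a,z)=\phi_z(a_z)+\Lambda(a)$, the right side has mean at most $6g$. By (3), the round raises $\min_SF(\cdot\,;p)$ by at most $6g$ in expectation.

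*Termination.* After $L$ rounds, $|c_z|\le R$, and $r\le g$ by (1). By (2), $\phi_z(x)\ge2x+|x-c_z|-r/2$. The claimed bound follows. ∎

### 4.2 Lowering an Envelope

By Lemma 1(2), we may assume that $p$ is drawn from a known, finitely supported prior. Run the procedure of Proposition 8 to obtain $c$.

The second stage keeps a counter $N_z$ for each outcome, initially $0$. The counter determines a height and a weight:

$$u_z=U2^{-\lfloor N_z/L\rfloor},\qquad w_z=2^{(N_z\bmod L)-L}.$$

Put $t_z(a,s)=(a_z-c_z-u_z/2-s)_+$, and define the penalty

$$\Phi(a)=\min\Big\{s+\sum_zw_zt_z(a,s)\;:\;s\ge0,\ \ a\le c+u+s\mathbf 1\Big\}.$$

Thus $c+u$ is an envelope that can be exceeded only by paying for slack $s$. The lower level $c+u/2$ is enforced with the weights $w$. Incrementing $N_z$ doubles $w_z$, except that when the weight would reach $1$, the height is halved and the weight is reset.

The function $\Phi$ is finite, convex, nonnegative and nondecreasing. It satisfies $\Phi(a+t\mathbf 1)\le\Phi(a)+t$ for $t\ge0$. Its subgradients are therefore nonnegative with $\ell_1$ norm at most $1$. Also,

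$$(a-c)_+\le u+\Phi(a)\mathbf 1.\tag{4}$$

At the start of a round, let $\mathcal H$ denote the observations so far, and let $\mathbb E_{\mathcal H}$ be expectation given $\mathcal H$. Put

$$b=\mathbb E_{\mathcal H}\,p,\qquad\delta=\langle u,b\rangle,\qquad\lambda=\Big(J+\frac{\delta}{48g}\Big)^{-1}.$$

For $q\in\Delta$ and $q'\in\Delta\cup\{0\}$ define

$$V(q,q')=\min_{a\in S}\big\{2\langle a,q\rangle+\langle|a-c|,q\rangle+\Phi(a)+\lambda\langle(a-c)_+,q'\rangle\big\}.$$

This function is concave in $q$.

**One round.** Draw $2m$ fresh observations, and let $\hat p$ be the empirical distribution of the first $m$. Let $\hat a$ attain $V(\hat p,b)$. Increment $N_z$ for every $z$ in

$$\mathcal I=\{z:\hat a_z-c_z<u_z/2\}.$$

The rule resembles Clarkson's (1995) reweighting, but it doubles the weights of the constraints that are *satisfied*. A superscript $+$ marks values after the round. In particular, $b^+$ is the posterior mean after all $2m$ observations.

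We track the cost $D(p)=V(p,0)-2\rho(p)$. If $a^*$ attains $V(p,0)$, then

$$D(p)=2\big(\langle a^*,p\rangle-\rho(p)\big)+\langle|a^*-c|,p\rangle+\Phi(a^*),\tag{5}$$

and all three terms are nonnegative.

Initially $c+u\ge B\mathbf 1$, so $s=\Lambda(a)$ is feasible in the definition of $\Phi$. Any feasible $s$ has $t_z(a,s)\le u_z/2$, and so (1) gives $\Phi\le\Lambda+g$. By Proposition 8, the initial cost satisfies

$$\mathbb ED_0\le(6L+6)g\le Jg.\tag{6}$$

### 4.3 The Cost of a Round

**Lemma 9.** $\mathbb E[D^+(p)\mid\mathcal H,p]\le(1+1/J)D(p)+55g$.

**Proof.** Condition on $\mathcal H$ and $p$. Write the program defining $V(\hat p,b)$ as the minimisation of a convex function $H(a,s)$ over the convex set

$$\{(a,s):a\in S,\ s\ge0,\ a\le c+u+s\mathbf 1\}.$$

It has a minimiser $(\hat a,\hat s)$. Let $H_{\mathcal I}=\sum_{z\in\mathcal I}w_zt_z$, which vanishes near $(\hat a,\hat s)$. That point is therefore a local, hence global, minimiser of the convex function $H-H_{\mathcal I}$. Consequently $H_{\mathcal I}\le H-V(\hat p,b)$ on the feasible set.

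Let $(a,s)$ solve the corresponding program for $V(p,b)$. This pair does not depend on the fresh sample, so $\mathbb EH(a,s)=V(p,b)$. Lemma 7 gives $\mathbb EV(\hat p,b)\ge V(p,b)-6g$. Hence

$$\mathbb EH_{\mathcal I}(a,s)\le6g.\tag{7}$$

Let $\mathcal I'$ consist of those $z\in\mathcal I$ whose height is halved. These have $w_z=1/2$. Put $s'=s+\sum_{z\in\mathcal I'}t_z(a,s)$, which is feasible for $\Phi^+(a)$. For $z\in\mathcal I'$, the added slack equals $2w_zt_z(a,s)$, and the new weighted term is at most $2^{-L}U$. For the other $z$, increasing the slack does not increase $t_z$. By (1),

$$\Phi^+(a)\le s+\sum_zw_zt_z(a,s)+H_{\mathcal I}(a,s)+g.$$

Together with (7), this gives $\mathbb EV^+(p,0)\le V(p,b)+7g$.

Finally, evaluate the program for $V(p,b)$ at $a^*$. By (4) and (5), $V(p,b)\le V(p,0)+\lambda(\delta+D(p))$. The result follows from $\lambda\delta\le48g$ and $\lambda\le1/J$. ∎

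### 4.4 The Progress of a Round

We next show that either $\mathcal I$ carries much of $\delta$, or the posterior mean moves substantially. Put

$$\bar D=\mathbb E_{\mathcal H}D(p),\qquad\Gamma=\mathbb E_{\mathcal H}\langle u,(b-b^+)_+\rangle.$$

The proof uses a sequential coupling in the manner of Marton (1986). The principle that a stable posterior makes exchangeable data look independent is that of the pinning lemma (Montanari, 2008).

**Lemma 10.** $\displaystyle\mathbb E_{\mathcal H}\sum_{z\in\mathcal I}u_zb_z+2\Gamma\ge\frac\delta2-2\bar D-24Jg$.

**Proof.** Everything is conditional on $\mathcal H$. The definitions of $\mathcal I$ and $\hat a$ give

$$\frac\lambda2\sum_{z\notin\mathcal I}u_zb_z\le\lambda\langle(\hat a-c)_+,b\rangle\le V(\hat p,b)-V(\hat p,0).\tag{8}$$

Let $\hat b$ be the empirical distribution of $m$ draws from $b$, independent of everything else. Apply Lemma 7 first with $\omega\sim p$ and then with $\omega\sim p\otimes b$. With concavity of $V$, we obtain

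$$\mathbb E_{\mathcal H}V(\hat p,0)\ge\mathbb E_{\mathcal H}V(p,0)-6g,\qquad\mathbb E_{\mathcal H}V(\hat p,b)\le\mathbb E_{\mathcal H}V(p,b)\le\mathbb E_{\mathcal H}V(\hat p,\hat b)+6g.\tag{9}$$

The last expectation depends only on the joint law of $(\hat p,\hat b)$. We may therefore compute it under any coupling with $p$ that preserves this law.

Let $Z_1,\dots,Z_{2m}$ be the round's observations, and let $b^i=\mathbb E_{\mathcal H}[p\mid Z_1,\dots,Z_i]$. Given $Z_1,\dots,Z_{i-1}$, the observation $Z_i$ has law $b^{i-1}$. For $m<i\le2m$, generate $Z_i'$ from $Z_1,\dots,Z_i$ and fresh randomness, so that $(Z_i,Z'_i)$ is conditionally a maximal coupling of $b^{i-1}$ and $b$.

The earlier primed variables carry no information about $p$ beyond that in $Z_1,\dots,Z_{i-1}$. Hence $Z'_i$ has law $b$ given all earlier $Z$ and $Z'$. The $Z_i'$ are thus independent draws from $b$, jointly independent of $\hat p$, and we take $\hat b$ to be their empirical distribution. Since $(b^i)$ is a martingale,

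$$\Pr(Z_i'=z\ne Z_i\mid\mathcal H)=\mathbb E_{\mathcal H}(b_z-b_z^{i-1})_+\le\mathbb E_{\mathcal H}(b_z-b_z^+)_+.$$

Let $a^*$ attain $V(p,0)$, and put $x=(a^*-c)_+$. By (4),

$$x_{Z_i'}\le x_{Z_i}+u_{Z'_i}\,\mathbb 1\{Z_i'\ne Z_i\}+\Phi(a^*).$$

By (5), the right side has mean at most $\bar D+\Gamma$. Evaluating the program for $V(\hat p,\hat b)$ at $a^*$ gives

$$\mathbb E_{\mathcal H}V(\hat p,\hat b)\le\mathbb E_{\mathcal H}V(p,0)+\lambda(\bar D+\Gamma).$$

Combining this with (8) and (9),

$$\mathbb E_{\mathcal H}\sum_{z\notin\mathcal I}u_zb_z\le2\bar D+2\Gamma+\frac{24g}\lambda=2\bar D+2\Gamma+24Jg+\frac\delta2.$$

Subtract both sides from $\delta$. ∎

Both kinds of progress reduce the potential

$$\Psi=\sum_z\psi_z,\qquad\psi_z=U2^{-N_z/L}\,b_z^{1-1/L}.$$

We have $u_z/2\le U2^{-N_z/L}\le u_z$ and $b_z\le b_z^{1-1/L}\le2b_z+2^{1-L}$. With (1), these give

$$\psi_z\ge u_zb_z/2,\qquad\delta/2\le\Psi\le2\delta+2g.\tag{10}$$

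**Lemma 11.** $\displaystyle\Psi-\mathbb E_{\mathcal H}\Psi^+\ge\frac1{72L}\Big(\frac{3\delta}8-2\bar D-24Jg\Big)$.

**Proof.** Coordinates with $b_z=0$ have $b_z^+=0$ almost surely and can be ignored. Fix any other $z$. Let $y=b_z^+/b_z$, so that $\mathbb E_{\mathcal H}y=1$. Let $x=1/2$ if $z\in\mathcal I$, and $x=1$ otherwise. By the weighted arithmetic–geometric mean inequality,

$$\frac{\psi_z^+}{\psi_z}=(\sqrt{xy})^{2/L}y^{1-2/L}\le\frac2L\sqrt{xy}+\Big(1-\frac2L\Big)y.$$

Hence $\psi_z-\mathbb E_{\mathcal H}\psi_z^+\ge\psi_z\,\mathbb E_{\mathcal H}h/L$, where

$$h=1+y-2\sqrt{xy}=1-x+(\sqrt x-\sqrt y)^2\ge0.$$

Put $\theta=\mathbb 1\{z\in\mathcal I\}+2(1-y)_+\in[0,3]$. If $z\in\mathcal I$ then $h\ge1/2$. Otherwise $h\ge(1-y)_+^2/4=\theta^2/16$. In both cases

$$h\ge\frac{\theta^2}{18}\ge\frac{\theta-1/8}{36}.$$

Use $\psi_z\ge u_zb_z/2$, then this bound on $h$, and sum over $z$:

$$\Psi-\mathbb E_{\mathcal H}\Psi^+\ge\frac1{72L}\Big(\mathbb E_{\mathcal H}\sum_{z\in\mathcal I}u_zb_z+2\Gamma-\frac\delta8\Big).$$

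Lemma 10 completes the proof. ∎

### 4.5 The Upper Bound

**Proof of Theorem 2(2).** Run $J$ rounds, and let $D_j$ and $\Psi_j$ be the values after $j$ of them. By (6) and Lemma 9,

$$\mathbb ED_j\le e\,(Jg+55Jg)\le160Jg\qquad(j\le J).$$

Lemma 11 and (10) then give

$$\mathbb E\Psi_{j+1}\le\mathbb E\Psi_j-\frac1{384L}\big(\mathbb E\Psi_j-1840Jg\big).$$

Since $\Psi_0\le nU$ and $J=384L^2$, it follows from (1) that

$$\mathbb E\Psi_J\le e^{-L}nU+1840Jg\le1841Jg.$$

The learner outputs a minimiser $\tilde a$ of the final penalty $\Phi$ over $S$. Let $a^*$ attain the final $V(p,0)$. By (4), $\tilde a\le c+u+\Phi(a^*)\mathbf 1$. By (5),

$$\langle\tilde a,p\rangle\le\langle a^*,p\rangle+\langle|a^*-c|,p\rangle+\Phi(a^*)+\langle u,p\rangle\le\rho(p)+D_J+\langle u,p\rangle.$$

The final $u$ is a function of the observations. Hence $\mathbb E\langle u,p\rangle=\mathbb E\delta\le2\mathbb E\Psi_J$, and the average excess risk is at most $4000Jg$.

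The learner uses at most $Lm+2Jm\le120Jk$ observations. The prior was arbitrary, so Lemma 1(2) gives

$$\mathcal E_{120Jk}\le4000J\,G_k.$$

For $k\le T$ we have $J\le C\log^2(nT)$, and the theorem follows. ∎

### 4.6 The Dependence on the Number of Outcomes

No version of Theorem 2(2) is free of $n$, even for losses with values in $\{0,1\}$.

We use a theorem of Januszkiewicz and Świątkowski (2003), which Brukhim et al. (2022) brought into learning theory. It provides finite flag-no-square pseudomanifolds in every dimension. Their 1-skeletons give, for each $d\ge2$, a finite graph with these properties:

- it has no induced 4-cycle;
- its largest cliques have $d$ vertices;
- any $d-1$ vertices of a largest clique lie in at least one other largest clique.

**Proposition 12.** *For every $T$ there is a finite class of loss vectors in some $\{0,1\}^n$ with $\mathcal E_T\ge1/4$ and $G_k\le C(\log(k+1)/k)^{1/3}$ for all $k$.*

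**Proof.** Take the graph above with $d=2T$. The outcomes are its vertices and the hypotheses are its cliques. A clique has loss $0$ on its own vertices and $1$ elsewhere. Thus $\rho(p)=1-\mu$, where $\mu$ is the largest $p$-mass of a clique.

Let $K$ be a uniformly random largest clique and let $p$ be uniform on $K$, so that $\rho(p)=0$. A test point $v\sim p$ is absent from the sample with probability at least $1-T/d=1/2$. Condition on this event, on the sample and on $K\setminus\{v\}$. Then $v$ is uniform on at least two vertices, no two of which are adjacent. Any clique contains at most one of them. Hence $\mathcal E_T\ge1/4$.

To bound the optimism we use a fingerprint argument (Kleitman and Winston, 1982). Fix $p$ and an integer $r\ge1$. For a set $W$ of vertices, let $C_W$ consist of the vertices equal or adjacent to every member of $W$. Put

$$C'_W=\{v\in C_W:p(C_W\setminus C_{\{v\}})\le1/r\}.$$

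We claim that $p(C_W')\le\mu+2/r$. This is clear if $C'_W$ is a clique. Otherwise $C'_W$ contains two nonadjacent vertices. Their common neighbours form a clique, since there is no induced 4-cycle. That clique contains all of $C_W$ except for mass at most $2/r$, which proves the claim.

Given a clique $K$ of sampled vertices, start with $W=\varnothing$. While some $v\in K$ lies outside $C'_W$, add it to $W$. Throughout we have $K\subseteq C_W$, and each addition lowers $p(C_W)$ by more than $1/r$. The process therefore ends with $K\subseteq C_W'$ and $|W|\le r$.

There are at most $(k+1)^r$ choices of sample positions for $W$. For each choice, the remaining observations are independent of $C_W'$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$G_k\le\frac2r+\frac rk+\sqrt{\frac{r\log(k+1)}{2k}}.$$

Take $r=\lceil(k/\log(k+1))^{1/3}\rceil$. ∎

## 5. Private Learning

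A randomised learner is *$\varepsilon$-private* if changing one observation multiplies the probability of each output by at most $e^\varepsilon$. For binary classification on a finite domain, privacy costs a factor of order $\varepsilon^{-1}\log n$ in sample size (Kasiviswanathan et al., 2011). That argument relies on uniform convergence and a bounded loss. We prove a corresponding statement for every loss and every rate.

In this section $S$ is normalised, $T\ge2$, and all random variables are finitely valued. Put $\eta=\log(nT)\,\mathcal E_T$. Lemma 5 and Theorem 2(1) give

$$T^{-2}\le G_T\le11\eta.\tag{11}$$

Let $P$ be a random element of $\Delta$, and let $W$ be another random variable. We call $P$ *flat given $W$* if every $Y$ jointly distributed with $(P,W)$ satisfies

$$\mathbb E\,\mathrm{KL}\big(\mathbb E[P\mid Y,W]\,\big\|\,\mathbb E[P\mid W]\big)\le\frac{I(Y;P\mid W)}{2T}.$$

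**Lemma 13.** *If $P$ is flat given $W$, then $\mathbb E\rho(\mathbb E[P\mid W])-\mathbb E\rho(P)\le C\eta$.*

**Proof.** Put $P_0=P$ and $\bar P=\mathbb E[P\mid W]$. Recursively, let $Y_j$ consist of $T$ fresh draws from $P_{j-1}$, and let $P_j=\mathbb E[P_{j-1}\mid Y_j,W]$. By induction and the tower property, $P_j=\mathbb E[P\mid Y_j,W]$. Lemma 1(1) gives

$$\mathbb E\rho(P_j)\le\mathbb E\rho(P)+j\,\mathcal E_T.$$

Let $\iota_j=\mathbb E\,\mathrm{KL}(P_j\|\bar P)$, so that $\iota_0\le\log n$. By flatness and data processing,

$$2T\iota_j\le I(Y_j;P\mid W)\le I(Y_j;P_{j-1}\mid W)\le T\iota_{j-1}.$$

Hence $\iota_j\le T^{-6}$ for some $j\le C\log(nT)$. For this $j$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(P_j,\bar P)\le T^{-3}$. By Lemma 5(3), $\mathbb E\rho(\bar P)\le\mathbb E\rho(P_j)+G_T+T^{-2}$. Now apply (11). ∎

Flatness can be produced privately. The channel below is an optimal information bottleneck (Tishby et al., 1999), and it is also an exponential mechanism (McSherry and Talwar, 2007). Conditioning on little information to obtain concentration is an idea found in Austin (2018).

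**Lemma 14.** *Let $m\ge12T\log(nT)/\varepsilon$. There is an $\varepsilon$-private map from empirical distributions $\hat p$ of $m$ observations to random points $A\in S$, such that $\mathbb E\langle A,\hat p\rangle\le\rho(\hat p)+C\eta$ for every $\hat p$.*

**Proof.** There are finitely many $\hat p$, and mixtures of $\varepsilon$-private maps are $\varepsilon$-private. By the minimax theorem, it suffices to attain the bound on average under an arbitrary given prior on $\hat p$.

Put $\beta=T^{-3}$ and $P=(1-\beta)\hat p+\beta\mathbf 1/n$. Then $P$ takes values in the compact set $\Delta_\beta=\{w\in\Delta:w\ge\beta\mathbf 1/n\}$. Choose a probability measure $\nu$ on $\Delta_\beta$ that minimises

$$-\mathbb E\log\int e^{-2T\,\mathrm{KL}(P\|w)}\,\nu(dw).$$

By compactness and Carathéodory's theorem, there is a finitely supported minimiser. Draw $W$ with

$$\Pr(W=w\mid\hat p)\propto\nu(w)\exp\big(2T\langle\log w,P\rangle\big).$$

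Changing one observation changes the exponent by at most $2T\log(n/\beta)/m\le\varepsilon/2$. Hence $W$ is $\varepsilon$-private.

By the Gibbs variational formula and the choice of $\nu$, the variable $W$ minimises

$$I(W';P)+2T\,\mathbb E\,\mathrm{KL}(P\|W')$$

over all random elements $W'$ of $\Delta_\beta$. Given any $Y$, take $W'=\mathbb E[P\mid Y,W]$. Then $I(W';P)\le I(W;P)+I(Y;P\mid W)$, and

$$\mathbb E\,\mathrm{KL}(P\|W)-\mathbb E\,\mathrm{KL}(P\|W')=\mathbb E\,\mathrm{KL}(W'\|W)\ge\mathbb E\,\mathrm{KL}\big(W'\,\|\,\mathbb E[P\mid W]\big).$$

Comparing $W'$ with the minimiser $W$ shows that $P$ is flat given $W$.

Output a point $A\in S$ attaining $\rho(\mathbb E[P\mid W])$. Such a point exists because $\mathbb E[P\mid W]$ has full support. We have $\mathbb E\langle A,P\rangle\le1$. Using Lemma 13, and then Lemma 5(3) with (11),

$$\mathbb E\langle A,\hat p\rangle\le\mathbb E\langle A,P\rangle+2\beta\le\mathbb E\rho(P)+C\eta\le\mathbb E\rho(\hat p)+C\eta.\qquad∎$$

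Private learners are known to generalise (Dwork et al., 2015). The standard bound has an additive error of order $\varepsilon$, which would destroy the rate. A second use of Lemma 13 avoids it.

**Theorem 15.** *Let $S\subseteq\mathbb R^n_{\ge0}$ be any superprediction set, $T\ge2$ and $0<\varepsilon\le2/5$. For every $m\ge12T\log(nT)/\varepsilon$, some $\varepsilon$-private learner using $m$ observations has excess risk at most $C\log(nT)\,\mathcal E_T$ under every $p\in\Delta$.*

**Proof.** Normalise $S$, and apply the map of Lemma 14 to draws $Z_1,\dots,Z_m$ from $p$. Put $Q=\mathbb E[\hat p\mid A]$. By symmetry, $Q$ is the law of each $Z_i$ given $A$. Privacy gives $e^{-\varepsilon}p\le Q\le e^\varepsilon p$, and so $|Q-p|\le p/2$. Thus $P=2Q-p$ is a random element of $\Delta$ with mean $p$.

We claim that $P$ is flat, with $W$ constant. Let $Y$ be jointly distributed with $P$. We may realise it as conditionally independent of the sample given $P$. Put $\xi=\mathbb E[Q\mid Y]-p$. Then each $Z_i$ has law $p+\xi$ given $Y$, and $\mathbb E[P\mid Y]=p+2\xi$. Since $|\xi|\le p/2$,

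$$\mathrm{KL}(p+2\xi\,\|\,p)\le4\sum_{z:\,p_z>0}\frac{\xi_z^2}{p_z}\le12\,\mathrm{KL}(p+\xi\,\|\,p).$$

Since the $Z_i$ are independent,

$$m\,\mathbb E\,\mathrm{KL}(p+\xi\,\|\,p)=\sum_iI(Y;Z_i)\le I(Y;Z_1,\dots,Z_m)\le I(Y;P).$$

As $m\ge24T$, the claim follows.

Lemma 13 now gives $\mathbb E\langle A,P\rangle\ge\mathbb E\rho(P)\ge\rho(p)-C\eta$. Lemma 14 and concavity give $\mathbb E\langle A,Q\rangle=\mathbb E\langle A,\hat p\rangle\le\rho(p)+C\eta$. Therefore

$$\mathbb E\langle A,p\rangle=2\,\mathbb E\langle A,Q\rangle-\mathbb E\langle A,P\rangle\le\rho(p)+3C\eta.\qquad∎$$

For fixed $\varepsilon$, Theorems 2 and 15 show that optimism also determines the private minimax rate, up to logarithms.

## 6. The Rates of Combined Losses

Optimism is an explicit functional of the anti-norm, so it can be followed through the calculus of losses. Call a superprediction set *bounded* if it is generated by vectors with entries in $[0,1]$. Let $A_1,\dots,A_r\subseteq\mathbb R^n_{\ge0}$ and $M\subseteq\mathbb R^r_{\ge0}$ be bounded superprediction sets, with anti-norms $\rho_1,\dots,\rho_r$ and $\rho_M$. Following Williamson and Cranko (2023, §6), their *$M$-sum* and *dual $M$-sum* are the superprediction sets with anti-norms

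$$p\mapsto\rho_M\big(\rho_1(p),\dots,\rho_r(p)\big)$$

and

$$p\mapsto\max\Big\{\rho_M\big(\rho_1(p^1),\dots,\rho_r(p^r)\big):p^i\ge0,\ \sum_ip^i=p\Big\}.$$

Write $\bar G_k=\max_{j\le k}jG_j/k$.

**Theorem 16.** *Let $S$ be the $M$-sum or the dual $M$-sum of $A_1,\dots,A_r$. Then*

$$G_k(S)\le r\,\bar G_k(M)+\sum_i\bar G_k(A_i).$$

*In particular, let $0<\gamma\le1$, and suppose that $\mathcal E_T(M)\le d_0T^{-\gamma}$ and $\mathcal E_T(A_i)\le d_iT^{-\gamma}$ for all $T$ and $i$. Then*

$$\mathcal E_T(S)\le C\Big(rd_0+\sum_{i=1}^rd_i\Big)T^{-\gamma}\log^5(nT).$$

**Proof.** Fix $p$ and write $\hat p=\hat p_k$. For the $M$-sum, put $w^i=\mathbf 1$. For the dual $M$-sum, choose $w^i\ge0$ with $\sum_iw^i=\mathbf 1$ such that $p^i=w^ip$ is an optimal splitting.

Choose $a^i\in A_i\cap[0,1]^n$ attaining $\rho_i(w^ip)$, and put

$$X_i=\langle a^i,w^i\hat p\rangle,\qquad Y_i=\rho_i(w^i\hat p).$$

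Then $X\ge Y$ and $\rho_S(p)=\rho_M(\mathbb EX)$. Since $M$ is bounded,

$$\rho_S(\hat p)\ge\rho_M(Y)\ge\rho_M(X)-\sum_i(X_i-Y_i).$$

The vector $w^i\hat p$ is a mean of $k$ independent, identically distributed nonnegative vectors of $\ell_1$ norm at most $1$. Lemma 6 gives $\mathbb E(X_i-Y_i)\le\bar G_k(A_i)$. Likewise, $X$ is such a mean with norms at most $r$, so $\rho_M(\mathbb EX)-\mathbb E\rho_M(X)\le r\bar G_k(M)$. This proves the first claim.

By Corollary 3(1), $\bar G_k(A_i)\le Cd_ik^{-\gamma}\log(2k)$, and similarly for $M$. Corollary 3(2) gives the second claim. ∎

The combining set $M$ thus contributes through its own rate as a loss on $r$ outcomes. For $M=\mathbf 1+\mathbb R^r_{\ge0}$ that rate is zero, and the dual $M$-sum is $A_1\cap\dots\cap A_r$. An intersection is therefore learnable at the sum of the separate rates, up to logarithms. This holds even though the outputs of the separate learners need not lie in the intersection.

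## 7. Conclusion

For every loss and hypothesis class on a finite sample space, the Jensen gap of one anti-norm determines the distribution-free rate of learning, up to logarithms. In statistical terms, the worst-case bias of the minimal training error reveals the best attainable rate, even when minimising the training error does not attain it. The same rate is available under pure differential privacy, and rates of bounded losses pass through $M$-sums and their duals.

We do not claim that the logarithmic factors are optimal. Proposition 12 shows that some dependence on $n$ is needed, but leaves its order open. Our learners are obtained from the minimax theorem, and explicit versions would be valuable. Two settings remain outside the present theory: restricted families of distributions, and learners allowed to predict outside $S$.

## References

J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

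Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44, 1997.

J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Ann. Statist.*, 37, 2009.

T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.

S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields*, 150, 2011.

N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

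T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.

V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

P. D. Grünwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*, 2019.

T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.*, 78, 2003.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40, 2011.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.

P. K. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

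W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.*, 24, 1999.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32, 1986.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

A. Rakhlin, K. Sridharan and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

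N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

R. C. Williamson and Z. Cranko. The geometry and calculus of losses. *JMLR*, 24, 2023.
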